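# On the false discovery rates of a persistent frequentist: Sharp bounds and asymptotic expansions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A frequentist tests $H_0:\theta\le 0$ at level $\alpha$ with $n$ observations. If the result is not significant, she keeps sampling until it is, so that her test has size one. We ask what proportion $\delta_n^*$ of her rejections are false when $\theta$ has a prior density, and compare it with the fixed-sample rate $\delta_n$ of DasGupta and Zhang. For continuous exponential families we give an explicit third order expansion of $\delta_n^*$. It shows that $\delta_n^*/\delta_n$ tends to a constant $K_\alpha$ that depends on neither the family nor the smooth prior, with $K_{0.05}=5.196$. The same constant holds for the sample median. For a normal mean and $\alpha\le 0.1$ the limit is also an exact bound: for every $n$ and every symmetric log-concave prior, no rule for continuing the experiment multiplies the false discovery rate by more than $K_\alpha$. Over arbitrary priors the sharp factor is $1/\alpha$. Under a standard normal prior, three initial observations keep the false discovery rate of the 5% test below 5%, however the experiment is continued.

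## 1. Introduction

Sorić [24] asked what share of announced statistical discoveries are mistaken. For a one-sided hypothesis and a smooth prior, DasGupta and Zhang [7] gave a precise and reassuring answer. The share is of order $n^{-1/2}$, and it usually falls below the nominal level at small sample sizes. Their frequentist, however, takes no for an answer. An experimenter who responds to a nonsignificant result by collecting more data can sample to a foregone conclusion (Anscombe [1]): at the boundary of the null hypothesis, she rejects with probability one.

Bayesians are protected against this, provided that they stop on the posterior probability computed from the correct prior. See Kerridge [16], Kadane, Schervish and Seidenfeld [14], and Deng, Lu and Chen [8]. The protection is sensitive to the choice of prior (Rosenbaum and Rubin [21]), and the frequentist uses no prior at all. The effect of extra looks on her false discovery rate has been simulated by Reinagel [19] and, for one-sided hypotheses and normal priors, by Massonnaud et al. [17]. We know of no formula for this effect, and no sharp bound on it. This article provides both.

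Let $X_1,X_2,\dots$ be i.i.d. given $\theta$, and consider
$$H_0:\theta\le 0\quad\text{vs}\quad H_1:\theta>0 .$$
The prior has a proper density $g$, and $\lambda=P(\theta>0)>0$. Let $\mathcal C_k$ be the event that the level $\alpha$ test based on $k$ observations rejects, where $0<\alpha<1/2$. The fixed-sample error rates of [7] are $\delta_n=P(H_0\mid \mathcal C_n)$ and $\epsilon_n=P(H_1\mid \mathcal C_n^c)$.

A *continuation rule* is a stopping time $T\in\{n,n+1,\dots,\infty\}$ such that $T=n$ on $\mathcal C_n$ and $\{T=k\}\subset \mathcal C_k$ for every finite $k$. A discovery is announced at time $T$, and $T=\infty$ means that none is announced. Thus an initial success is always reported. After an initial failure the frequentist may look whenever she likes and give up whenever she likes. The *persistent* frequentist uses $N=\inf\{k\ge n:\mathcal C_k\text{ occurs}\}$. We study
$$\delta_n^T=P(H_0\mid T<\infty),\qquad \delta_n^*=P(H_0\mid N<\infty).$$

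Write $\phi$ and $\Phi$ for the standard normal PDF and CDF, $\bar\Phi=1-\Phi$, and $z=\Phi^{-1}(1-\alpha)$. The constant that governs the problem is
$$K_\alpha=\frac{\phi(z)}{(1-\alpha)[\phi(z)-\alpha z]}. \tag{1}$$
It equals $4.12$, $5.20$ and $7.94$ at $\alpha=0.1$, $0.05$ and $0.01$.

Section 2 explains where $K_\alpha$ comes from. In Section 3 we treat the exponential family and find the coefficients in
$$\delta_n^*=\frac{c_1^*}{\sqrt n}+\frac{c_2^*}{n}+\frac{c_3^*}{n^{3/2}}+o(n^{-3/2}). \tag{2}$$
There we also prove the sharp finite-sample inequality $\delta_n^T\le K_\alpha\delta_n$. Section 4 treats other test statistics, spiky priors, and the initial sample size needed for $\delta_n^T\le\alpha$.

Expansion (2) is a corrected diffusion approximation for a square-root boundary. For straight boundaries such approximations go back to Siegmund [23], and they are known to high order [5, 10]. For curved boundaries the closest results we know are those of Hogan [12] and Keener [15]. Keener obtains one correction to the Brownian limit, assuming that the walk starts away from the boundary and that the scaled stopping times are uniformly integrable. Here the walk may start next to the boundary, the horizon is unlimited, and we obtain two corrections in closed form. Tails of square-root passage times are studied in [9], and expansions for repeated significance tests with large critical values are given in [27].

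We borrow the mixing of likelihood ratios from Robbins and Siegmund [20], the use of prior averages from Woodroofe [26], and a telescoping sum from [15]. The additional step is to place an artificial signed prior on $H_1$ that cancels the true prior along the boundary, overshoot included.

The conclusions are these. Under a smooth prior, unlimited optional stopping leaves the false discovery rate of order $n^{-1/2}$. To first order, a persistent frequentist at level $0.0075$ has a slightly smaller false discovery rate than a fixed-sample frequentist at level $0.05$. The factor $1/\alpha$ suggested by the size of the test is approached under spiky priors. We do not treat lattice data, nonregular families or nuisance parameters.

## 2. Connection to the fixed-sample error rates

Suppose that $m$ problems are drawn independently from the prior and each is handled by the rule $T$. By the strong law, the fraction of true nulls among the rejections tends to $\delta_n^T$ as $m\to\infty$. By bounded convergence, so does the FDR of Benjamini and Hochberg [4], for almost every parameter sequence. So $\delta_n^T$ has the interpretation given to $\delta_n$ in [7].

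Let $\beta_n(\theta)=P_\theta(\mathcal C_n)$ and $q(\theta)=P_\theta(n<T<\infty)$, so that $q\le 1-\beta_n$. Write $\int_-$ and $\int_+$ for integrals over the negative and positive half-lines, and put
$$A_n=\int_- g\beta_n,\qquad \tilde A_n=\int_+ g(1-\beta_n),\qquad A'=\int_- gq,\qquad B'=\int_+ gq .$$
Then $0\le B'\le\tilde A_n$ and
$$\delta_n^T=\frac{A_n+A'}{A_n+A'+\lambda-\tilde A_n+B'} . \tag{3}$$
In all our models $P_\theta(N<\infty)=1$ for $\theta\ge0$, by the strong law and the law of the iterated logarithm. Hence
$$\delta_n^*=\frac{A_n^*}{\lambda+A_n^*},\qquad A_n^*=P(\theta\le0,\ N<\infty). \tag{4}$$

Put $\alpha'=\alpha/(1-\alpha)$. The following is the classical argument of [16], applied to a measure that need not be the prior.

**Proposition 1.** *Let $L_k$ be the likelihood of $k$ observations. If $\int_-L_k\,d\theta\le\alpha'\int_+L_k\,d\theta$ on $\mathcal C_k$ for every $k>n$, then $\int_-q\le\alpha'\int_+q$ for every continuation rule.*

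*Proof.* Integrate the hypothesis over the subset $\{T=k\}$ of the sample space, and sum over $k>n$. $\square$

For $s>-1$, define
$$I_s=\int_0^\infty u^s\phi(u+z)\,du,\qquad J_s=\int_0^\infty u^s\phi(u-z)\,du .$$
Thus $I_0=\alpha$, $I_1=\phi(z)-\alpha z$, $J_0=1-\alpha$ and $J_1=\phi(z)+(1-\alpha)z$. Also $J_{j+1}=zJ_j+jJ_{j-1}$ for $j\ge1$, and
$$I_1+\alpha'J_1=\frac{\phi(z)}{1-\alpha}=K_\alpha I_1 . \tag{5}$$

By the *normal problem* we mean $X_i\sim N(\theta,1)$, with $\mathcal C_k=\{Z_k>z\}$ and $Z_k=\sqrt k\,\bar X_k$. Here the p-value is the posterior probability of $H_0$ under Lebesgue measure, so Proposition 1 applies. Moreover $\int_-\beta_n=I_1/\sqrt n$ and $\int_+(1-\beta_n)=J_1/\sqrt n$.

**Corollary 1.** *In the normal problem, if $g\le\bar g$ for a constant $\bar g$, then*
$$A_n\le\frac{\bar gI_1}{\sqrt n},\qquad A'\le\alpha'\Big(\frac{\bar gJ_1}{\sqrt n}-\tilde A_n+B'\Big). \tag{6}$$

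*Proof.* The first bound is immediate. For the second, $A'\le\alpha'\bar g\int_+q$, and
$$\bar g\int_+q-B'=\int_+(\bar g-g)q\le\int_+(\bar g-g)(1-\beta_n).\qquad\square$$

Identity (5) explains the constant. Persistence turns every false acceptance into a true discovery, and each such conversion brings with it about $\alpha'$ false discoveries.

## 3. Continuous exponential families

Let $X_i$ have density $e^{\theta x-\psi(\theta)}f(x)$, for $\theta$ in an open interval containing $0$. An affine change of $x$ and $\theta$ reduces any one-sided problem to the case
$$\psi(\theta)=\tfrac12\theta^2+a\theta^3+d\theta^4+O(\theta^5).$$
So $6a$ and $24d$ are the standardized third and fourth cumulants at the boundary. Let $S_k=X_1+\dots+X_k$. The UMP test has $\mathcal C_k=\{S_k>b_k\}$, where $P_0(S_k>b_k)=\alpha$. We assume that some $S_m$ has a bounded density under $P_0$.

Three constants of the random walk under $P_0$ enter the expansion. Let $H$ be its first ascending ladder height. Let $U$ and $\check U$ be the renewal functions of $H$ and of the modulus of the first descending ladder height, each including the unit atom at $0$. Define
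$$\rho=\frac{EH^2}{2EH},\qquad \nu=\frac{EH^3}{3EH}-\rho^2,\qquad \gamma=\int_0^\infty\Big[U'(y)-\frac1{EH}\Big]\check U(y)\,dy .$$
The first two are the mean and variance of the limiting overshoot. Put $\bar\rho=\rho-a$, $c=\frac52a^2-d$, and
$$G_0=g(0),\qquad G_1=g'(0)-2ag(0),\qquad G_2=\tfrac12g''(0)-3ag'(0)+3cg(0).$$
Finally, let
$$\begin{gathered}
M_0=\frac{\phi(z)G_0}{1-\alpha},\qquad M_1=\frac{\phi(z)G_1+\bar\rho J_2M_0}{J_1},\\
M_2=zM_0\Big[\frac{\bar\rho^2+\nu+\gamma}{2}-a\bar\rho+10a^2-5d\Big]-\bar\rho M_1 .
\end{gathered} \tag{7}$$

**Theorem 1.** *If $g$ is twice continuously differentiable near $0$, then*
$$A_n^*=\frac{a_1^*}{\sqrt n}+\frac{a_2^*}{n}+\frac{a_3^*}{n^{3/2}}+o(n^{-3/2}),$$
*where*
$$\begin{aligned}
a_1^*&=M_0,\qquad a_2^*=-\tfrac12M_1-azM_0,\\
a_3^*&=\frac{2\phi(z)G_2-J_3M_2}{3J_2}+azM_1-M_0\Big[d(2z^2-1)-a^2\Big(\frac{11z^2}{2}-1\Big)+\frac{\rho^2-\nu}{2}\Big].
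\end{aligned} \tag{8}$$
*Consequently (2) holds with*
$$c_1^*=\frac{a_1^*}{\lambda},\qquad c_2^*=\frac{a_2^*}{\lambda}-\frac{a_1^{*2}}{\lambda^2},\qquad c_3^*=\frac{a_3^*}{\lambda}-\frac{2a_1^*a_2^*}{\lambda^2}+\frac{a_1^{*3}}{\lambda^3}.$$

The proof is in the Appendix. By [7], the leading terms of $A_n$ and $\tilde A_n$ are $g(0)I_1/\sqrt n$ and $g(0)J_1/\sqrt n$. So when $g(0)>0$, (5) gives
$$\frac{\delta_n^*}{\delta_n}\to K_\alpha,\qquad \delta_n^*=\delta_n+\frac{\alpha}{1-\alpha}\,\frac{1-\lambda}{\lambda}\,\epsilon_n+O(n^{-1}). \tag{9}$$

**Remark.** An infinite budget is not essential. If the frequentist gives up at sample size $m$, the numerator and denominator of (4) change by at most $A_m^*+\tilde A_m=O(m^{-1/2})$. The limit in (9) therefore survives if $m/n\to\infty$, and the whole expansion survives if $m/n^3\to\infty$.

### 3.1. Examples

The numbers below are evaluations of the expansions at $\alpha=0.05$.

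**Example 1.** In the normal problem $a=d=0$. The Gaussian ladder moments [6] give $EH=1/\sqrt2$, $\rho=-\zeta(\frac12)/\sqrt{2\pi}=0.5826$ and $\nu=\frac14$.

To find $\gamma$, let $w(y)=EH\,U(y)-y-\rho$. Since $\check U=U$, integration by parts and (15) below give
$$\gamma=2\int_0^\infty w'(y)[y+\rho+w(y)]\,dy=-(\rho^2-\nu)+\rho^2-(EH)^2=-\tfrac14 .$$
For the $N(0,1)$ prior,
$$\delta_n^*\approx\frac{0.0866}{\sqrt n}-\frac{0.0634}{n}+\frac{0.0338}{n^{3/2}} .$$
At $n=20$ this is $0.017$, while the expansion of $\delta_n$ in [7] gives $0.005$.

**Example 2.** Let the observations be exponential with rate $1-\theta$, centered by subtracting $1$. Then $a=\frac13$ and $d=\frac14$. The ladder height is standard exponential, so $\rho=\nu=1$ and $\gamma=0$. If the rate has the $\Gamma(2,1)$ prior, then $g(0)=-g''(0)=e^{-1}$, $g'(0)=0$ and $\lambda=1-2e^{-1}$. We obtain
$$\delta_n^*\approx\frac{0.151}{\sqrt n}-\frac{0.189}{n}+\frac{0.218}{n^{3/2}},$$
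which is $0.027$ at $n=20$.

### 3.2. No continuation rule costs more than the factor $K_\alpha$

One might expect a smaller sample, or a rule that gives up selectively, to exceed the limit in (9). For a large class of priors this cannot happen.

**Theorem 2.** *In the normal problem, let $g$ be log-concave and symmetric about $0$, and let $\alpha\le0.1$. Then, for every $n\ge1$ and every continuation rule $T$,*
$$\delta_n^T\le K_\alpha\,\delta_n .$$
*For the persistent rule this holds for all $\alpha<1/2$. For each such prior, the constant is the best possible.*

*Proof.* We begin with an elementary inequality. Let $\chi_1,\chi_2$ be nonincreasing log-concave functions on $[0,\infty)$, with $\chi_i(0)=1$ and integrals $m_i$. Then
$$\int_0^\infty\chi_1\chi_2\ge\frac{m_1m_2}{m_1+m_2}. \tag{10}$$
Indeed, $\chi_1(u)-e^{-u/m_1}$ has integral zero and changes sign at most once, from positive to negative. So replacing $\chi_1$ by $e^{-u/m_1}$ does not increase its integral against a nonincreasing function. Replacing $\chi_2$ in the same way gives (10).

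Let $\tilde g(u)=g(u/\sqrt n)/g(0)$. Divide $A_n,\tilde A_n,A',B',\lambda$ by $g(0)/\sqrt n$, which leaves (3) unchanged, and call the results $A,\tilde A,A',B',\ell$. Thus $\ell=\int_0^\infty\tilde g$. Put $B=\ell-\tilde A$, so that $\delta_n=A/(A+B)$.

Let $\mu_0=I_1/I_0$, $\mu_1=J_1/J_0$ and $r=\mu_1/\mu_0$. By (5), $K_\alpha=1+r$. The numbers $\mu_0$ and $\mu_1$ are the mean residual lives of the standard normal law at $z$ and $-z$. Hence $r\ge1$, and $r$ increases with $z$. In particular, $r>3$ for $\alpha\le0.1$.

Apply (10) to $\tilde g$ and $\bar\Phi(u+z)/\alpha$, and then to $\tilde g$ and $\bar\Phi(u-z)/(1-\alpha)$. Together with the first bound in (6), this gives
$$\frac{\alpha\mu_0\ell}{\ell+\mu_0}\le A\le\alpha\mu_0,\qquad \tilde A\ge\frac{(1-\alpha)\mu_1\ell}{\ell+\mu_1}. \tag{11}$$
It follows that
$$\frac1{\delta_n}=1+\frac BA\le1+\frac{(\ell+\alpha\mu_1)(\ell+\mu_0)}{\alpha\mu_0(\ell+\mu_1)}\le K_\alpha+\frac{\ell}{\alpha\mu_0}. \tag{12}$$

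The second bound in (6) reads $A'\le V+\alpha'B'$, where $V=\alpha\mu_1-\alpha'\tilde A\ge0$. So, by (3),
$$\delta_n^T\le\Psi(B'),\qquad \Psi(x)=\frac{A+V+\alpha'x}{A+V+\alpha'x+B+x}.$$
Now $A+V+\alpha'\tilde A=A+\alpha\mu_1\le K_\alpha\alpha\mu_0$. Hence (12) gives
$$\Psi(\tilde A)\le\frac{K_\alpha\alpha\mu_0}{K_\alpha\alpha\mu_0+\ell}\le K_\alpha\delta_n .$$
This settles the persistent rule, for which $B'=\tilde A$. For a general rule we distinguish two cases.

*Case 1: $\ell^2\ge\mu_0\mu_1$.* By (11),
$$V\le\frac{\alpha\mu_1^2}{\ell+\mu_1}\le\frac{\alpha\mu_1\ell}{\ell+\mu_0}\le rA,$$
so $\Psi(0)\le K_\alpha\delta_n$. The linear fractional function $\Psi$ is monotone on $[0,\tilde A]$. It is therefore at most $K_\alpha\delta_n$ on the whole interval.

*Case 2: $\ell^2<\mu_0\mu_1$.* Let $D=\int_0^\infty\tilde g(u)\phi(u-z)\,du$. Given $k\ge n$ observations, the posterior density of $u=\sqrt k\,\theta$ is proportional to $\tilde g(u\sqrt{n/k})\,\phi(u-Z_k)$. By monotone likelihood ratio, the posterior probability of $H_0$ decreases in $Z_k$.

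At $Z_k=z$, the unnormalized mass of $H_0$ is at most $\alpha$, and that of $H_1$ is at least $D$. So the posterior probability of $H_0$ is at most $\alpha/(\alpha+D)$ at every rejection. Hence $\delta_n^T\le\alpha/(\alpha+D)$.

Log-concavity gives $\tilde g(u+v)\le\tilde g(u)\tilde g(v)$ for $u,v\ge0$, so $\int_u^\infty\tilde g\le\ell\,\tilde g(u)$. Integrating by parts,
$$B=\int_0^\infty\tilde g(u)\Phi(u-z)\,du\le\ell(\alpha+D).$$
Using (11) once more,
$$\delta_n^T\le\frac{\alpha\ell+A}{\ell(\alpha+D)+A}\le\delta_n\Big(1+\frac{\alpha\ell}{A}\Big)\le\delta_n\Big(2+\frac{\ell}{\mu_0}\Big)\le(2+\sqrt r)\,\delta_n .$$
Since $r>3$, we have $2+\sqrt r\le1+r=K_\alpha$.

Finally, $g$ is continuous and positive at $0$. So $\delta_n^*/\delta_n\to K_\alpha$ by Theorem 3 below, which proves sharpness. $\square$

## 4. Location families

### 4.1. The leading term for a general statistic

Let $X_i$ have density $f(x-\theta)$, and let $\hat\theta_k$ be location equivariant. Take $\mathcal C_k=\{\hat\theta_k>t_k\}$, where $\sqrt k\,t_k\to\sigma z$ for some $\sigma>0$. We assume the following under $\theta=0$.

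(a) $\sqrt k\,\hat\theta_k-\sigma k^{-1/2}\sum_{i\le k}\xi(X_i)\to0$ almost surely, where $\xi(X_1)$ has mean $0$ and variance $1$.

(b) There are positive $C,c_0,x_0$ such that $P(\sup_{k\ge n}\hat\theta_k>x)\le Ce^{-c_0nx^2}$ for all $n$ and all $0<x\le x_0$.

We also allow the prior to have a pole or a zero at the boundary.

**Theorem 3.** *Assume (a) and (b). Suppose $g(-x)\sim g_*x^{s-1}$ as $x\downarrow0$, with $g_*,s>0$. Then*
$$\delta_n\sim\frac{g_*I_s}{\lambda s}\Big(\frac{\sigma}{\sqrt n}\Big)^s,\qquad \frac{\delta_n^*}{\delta_n}\to K_\alpha(s)=1+\frac{I_{s-1}J_s}{I_sJ_{s-1}} .$$
*In particular, the limit is $K_\alpha(1)=K_\alpha$ if $g$ is continuous and positive at $0$.*

*Proof.* Under $\theta=0$, let $D_n=\sqrt n\,\sigma^{-1}\sup_{k\ge n}(\hat\theta_k-t_k)$, which is nonnegative almost surely. On the range $n\le k\le Ln$ we apply (a) and Donsker's theorem. By (b), for large $n$ the supremum over $k>Ln$ exceeds a fixed $u>0$ with probability at most $Ce^{-c_0L\sigma^2u^2}$. Letting $n$ and then $L$ tend to infinity,
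$$D_n\Rightarrow D=\sup_{t\ge1}\big(W_t/t-z/\sqrt t\big),$$
where $W$ is standard Brownian motion.

By equivariance, $A_n^*=\int_0^\infty g(-x)P_0(\sigma D_n>x\sqrt n)\,dx$. Condition (b) makes the range $x>x_1$ exponentially small for any fixed $x_1>0$, and it dominates the rescaled integrand on the remaining range. Hence
$$(\sqrt n/\sigma)^sA_n^*\to g_*\int_0^\infty u^{s-1}P(D>u)\,du .$$
In the same way, $(\sqrt n/\sigma)^sA_n\to g_*\int_0^\infty u^{s-1}\bar\Phi(z+u)\,du=g_*I_s/s$. The denominators of $\delta_n$ and $\delta_n^*$ both tend to $\lambda$.

We evaluate the integral by the standard Mellin transform argument for square-root boundaries (Shepp [22]; see also [13]). Let $\tau=\inf\{t\ge1:W_t\ge z\sqrt t\}$, and let $\mathbb P_u$ give $W$ the drift $u$. For almost every $u>0$,
$$P(D>u)=\bar\Phi(z+u)+\mathbb P_{-u}(1<\tau<\infty).$$
Since $W_\tau=z\sqrt\tau$ on $\{\tau>1\}$, the likelihood ratio identity gives
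$$\mathbb P_{\pm u}(1<\tau<\infty)=\mathbb E_0\big[e^{\pm uz\sqrt\tau-u^2\tau/2};\ \tau>1\big].$$

Integrate against $u^{s-1}du$. With $m=\mathbb E_0[\tau^{-s/2};\tau>1]/\phi(z)$, the right side becomes $mJ_{s-1}$ for the plus sign and $mI_{s-1}$ for the minus sign. For the plus sign the left side is $\Phi(z-u)$, whose integral is $J_s/s$. Eliminating $m$,
$$\int_0^\infty u^{s-1}P(D>u)\,du=\frac1s\Big(I_s+\frac{I_{s-1}J_s}{J_{s-1}}\Big).\qquad\square$$

### 4.2. Persistence with the mean vs. persistence with the median

The sample mean satisfies (a) and (b) if $f$ has mean zero and a finite moment generating function near $0$. For (b), apply Doob's inequality to the exponential of the reverse martingale $\bar X_k$.

Next suppose that $f$ has median zero, that $f(0)>0$, and that $f'$ is bounded near $0$. The sample median $X_{([k/2]+1)}$ satisfies (a) with $\sigma=1/[2f(0)]$, by Bahadur's representation [3]. If it exceeds $x$, then the proportion of observations above $x$ is at least $\frac12$. This proportion is a reverse martingale, so Doob's inequality and Hoeffding's lemma bound the probability in (b) by $\exp\{-2n(\int_0^xf)^2\}$.

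Thus the choice of statistic and the choice to persist contribute separate factors. With normal data and a smooth prior, using the median costs the factor $\sqrt{\pi/2}$ implied by [7]. Persistence costs a further factor $K_\alpha$ with either statistic.

### 4.3. Spiky priors and the worst case

As $s\downarrow0$, both $sI_{s-1}$ and $sJ_{s-1}$ tend to $\phi(z)$, so $K_\alpha(s)\to1/\alpha$. In the normal problem no prior is worse than this.

**Proposition 2.** *In the normal problem, $\delta_n^T\le\delta_n/\alpha$ for every prior, every $n$ and every continuation rule. For each $n$ the constant is the best possible, even among symmetric unimodal priors.*

*Proof.* We adapt the proof of Lévy's maximal inequality. Fix $\theta<0$. On $\{N<\infty\}$ there is almost surely a last $k\ge n$ with $Z_k>z$. The event that this last time equals $k$ depends only on $S_k,S_{k+1},\dots$. Given these variables, $Z_n\sim N(vZ_k,1-v^2)$ with $v=\sqrt{n/k}$. So on that event, the conditional probability of $Z_n>z$ is at least
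$$\bar\Phi\Big(z\sqrt{\tfrac{1-v}{1+v}}\Big)\ge\alpha .$$
Summing over $k$ gives $\beta_n(\theta)\ge\alpha P_\theta(N<\infty)$, which also holds at $\theta=0$. Thus continuation multiplies the numerator of (3) by at most $1/\alpha$, and it does not decrease the denominator.

For sharpness, take the prior $pN(0,\tau^2)+(1-p)N(0,\tau^{-2})$ and let $\tau\to0$. The function $P_\theta(N<\infty)$ is lower semicontinuous and equals $1$ at $\theta=0$. By the bound just proved, it tends to $0$ as $\theta\to-\infty$. Hence
$$\delta_n^*\to\frac{p}{1+p},\qquad \delta_n\to\frac{p\alpha}{1-p+2p\alpha}.$$
Now let $p\to0$. $\square$

In particular, log-concavity cannot be weakened to unimodality in Theorem 2.

### 4.4. Post-experimental honesty under optional stopping

In [7] a frequentist is called honest if her false discovery rate is at most $\alpha$. A modest initial sample guarantees this for all continuation rules at once.

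**Proposition 3.** *In the normal problem with $g\le\bar g$, every continuation rule has $\delta_n^T\le\alpha$ provided that*
$$\sqrt n\ \ge\ \frac{\phi(z)}{\alpha}\cdot\frac{\bar g}{\lambda}. \tag{13}$$
*The constant $\phi(z)/\alpha$ cannot be reduced.*

*Proof.* By (3), we need $A_n+A'\le\alpha'(\lambda-\tilde A_n+B')$. By (6), this holds if $\bar g(I_1+\alpha'J_1)/\sqrt n\le\alpha'\lambda$. By (5), that condition is (13).

For sharpness, fix $0<C<\phi(z)/\alpha$ and take $g$ uniform on $[-1,C/\sqrt n]$, so that $\sqrt n=C\bar g/\lambda$. Theorem 3 shows that $\sqrt n\int_{-1}^0P_\theta(N<\infty)\,d\theta\to\phi(z)/(1-\alpha)$. Hence $A_n^*/\lambda\to\phi(z)/[C(1-\alpha)]>\alpha'$, and $\delta_n^*>\alpha$ for large $n$. $\square$

At $\alpha=0.05$, it suffices that $n\ge2.71/\tau^2$ for the $N(0,\tau^2)$ prior, and that $n\ge1.73/\tau^2$ for the Cauchy prior with scale $\tau$. For $\tau=1$ this means three observations and two observations respectively.

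## Appendix: Details of the expansion for the exponential family

We prove Theorem 1 in five steps:

1. We express $A_n^*$ through fixed-sample integrals and one stopped expectation.
2. We find the weighted moments of the overshoot.
3. We expand the function being stopped.
4. We choose an artificial prior that reduces the stopped expectation to a single term.
5. We expand the fixed-sample integrals.

Throughout, $P$ and $E$ refer to $\theta=0$, and $E'[\,\cdot\,]=E[\,\cdot\,;N>n]$. The constant $\eta>0$ is small and fixed, and $n$ is large.

We use the following standard results.

**(E)** Edgeworth expansions hold uniformly over families with bounded moments, variances bounded away from zero and a uniform Cramér condition ([18], Chapter VI). This covers all $\theta$ near $0$, since the densities are continuous in $L^1$. In Cornish–Fisher form, with $Q(y)=d(y^3-3y)-a^2(2y^3-5y)$,
$$b_k=z\sqrt k+a(z^2-1)+Q(z)k^{-1/2}+O(k^{-1}).$$
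Hence $\Delta_k=b_{k+1}-b_k=z/(2\sqrt k)+O(k^{-1})$, and both $b_k$ and $\Delta_k$ are positive for $k\ge n$.

**(L)** The density of $S_n/\sqrt n$ converges uniformly to $\phi$ ([18], Chapter VII). Also, if $S_m$ has a density bounded by $C$, the density of $S_{2m}$ at $x$ is at most $2CP(|S_m|\ge|x|/2)$. So we may fix $m$ such that the density of $S_m$ is $O(e^{-\eta|x|})$.

**(R)** The ladder height $H$ has a density and an exponential moment. So Stone's decomposition ([25]; [2], Section VII.2) gives $\int_0^\infty e^{2\eta y}|U'(y)-1/EH|\,dy<\infty$. Consequently, if $|\chi(y)|\le Ce^{-2\eta y}$, then
$$\int_{[0,y]}\chi(y-x)\,U(dx)=\frac1{EH}\int_0^\infty\chi+O(e^{-2\eta y}).$$

**Step 1: Reduction.** Change the parameter to $\omega=\operatorname{sgn}(\theta)\sqrt{2\psi(\theta)}$. Then
$$\theta=\omega-a\omega^2+c\omega^3+O(\omega^4).$$
The prior density of $\omega$ is $G(\omega)+o(\omega^2)$, where $G(\omega)=G_0+G_1\omega+G_2\omega^2$.

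For $\theta<0$, since $S_N>0$,
$$P_\theta(N<\infty)=Ee^{\theta S_N-N\omega^2/2}\le e^{-n\omega^2/2}.$$
So in $A_n^*$ we may replace the prior by $G$ on a small fixed interval $[-\omega_1,0]$, with error $o(n^{-3/2})$.

Let $h(\omega)=h_0+h_1\omega+h_2\omega^2$, with coefficients to be chosen in Step 4, and put
$$F(k,s)=\int_{-\omega_1}^0e^{\theta s-k\omega^2/2}G(\omega)\,d\omega-\int_0^{\omega_1}e^{\theta s-k\omega^2/2}h(\omega)\,d\omega .$$
We have $E'e^{\theta S_N-N\omega^2/2}=P_\theta(n<N<\infty)$, and for $\theta>0$ this equals $1-\beta_n(\theta)$. Therefore
$$A_n^*=\int_{-\omega_1}^0G\beta_n\,d\omega+\int_0^{\omega_1}h(1-\beta_n)\,d\omega+E'F(N,S_N)+o(n^{-3/2}). \tag{14}$$

**Step 2: The overshoot.** Let $Y_k=b_k-S_k$, $R=-Y_N$ and $m_n=E'N^{-3/2}$. For a function $v$, write $\|v\|=\int_0^\infty e^{\eta y}|v(y)|\,dy$. We will use the fact that $\|v(\cdot+\Delta)-v\|\to0$ as $\Delta\downarrow0$ whenever $\|v\|<\infty$.

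**Lemma 1.** *There is a constant $C$, independent of $n$, such that $E'e^{\eta R}\le C$. Moreover, there are numbers $\pi_k=\pi_{k,n}$ with $\sum_{k\ge n}\pi_k\le C$ such that $|E[v(Y_k);N>k]|\le\pi_k\|v\|$ for all $v$.*

*Proof.* Let $\Sigma_j=\sum_{k=n}^{j-1}E[e^{-\eta Y_k};N>k]$. One step multiplies the conditional mean of $e^{-\eta Y_k}$ by $e^{\psi(\eta)-\eta\Delta_k}$. This factor is at least $1+c_0$ for a fixed $c_0>0$. Hence $c_0\Sigma_j\le E'e^{-\eta Y_{N\wedge j}}$.

On $\{N=k+1\}$, with $k\ge n$, we have $R\le X_{k+1}-Y_k\le X_{k+1}$. So for any $L>0$,
$$E'e^{-\eta Y_{N\wedge j}}\le e^{\eta L}+E[e^{\eta X_1};X_1>L]\,\Sigma_j .$$
Choose $L$ so that the coefficient of $\Sigma_j$ is at most $c_0/2$. Then $\Sigma_j\le2e^{\eta L}/c_0$ for all $j$, and Fatou's lemma bounds $E'e^{\eta R}$.

For $k\ge n+m$, condition on the first $k-m$ observations. By (L), the density of $Y_k$ on $\{N>k\}$ at a point $y\ge0$ is at most
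$$CE[e^{-\eta|y-Y_{k-m}|};N>k-m]\le Ce^{\eta y}E[e^{-\eta Y_{k-m}};N>k-m].$$
These bounds are summable by the first part. For the $m$ remaining values of $k$, the density is bounded by (L). $\square$

For $y\ge0$, let $R(y)$ be the overshoot of the walk over the constant level $y$. For $y<0$, put $R(y)=-y$. Let $\rho_1=\rho$ and $\rho_2=\rho^2+\nu$, and define $w_j(y)=ER(y)^j-\rho_j$ and $w=w_1$.

By the Markov property, $Ew_j(y-X_1)=w_j(y)$ for $y\ge0$. By (R), applied to $\chi(y)=E(H-y)_+^j$, we have $w_j(y)=O(e^{-2\eta y})$ on $[0,\infty)$.

Wald's identity gives $w(y)=EH\,U(y)-y-\rho$ for $y\ge0$. So $w$ is absolutely continuous there, and $\|w'\|<\infty$ by (R). The Laplace transform of the function $EH\,U(y)$ is
$$\frac{EH}{s(1-Ee^{-sH})}=\frac1{s^2}+\frac\rho s+\frac{\rho^2-\nu}{2}+O(s),$$
and therefore
$$\int_0^\infty w=\frac{\rho^2-\nu}{2}. \tag{15}$$

**Lemma 2.** *For $j=1,2$, we have $E'[N^{-3/2}R^j]=\rho_jm_n+o(n^{-3/2})$. Furthermore,*
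$$E'\Big[\frac{R-\rho}{N}\Big]=\frac{\phi(z)(\rho^2-\nu)}{2n^{3/2}}+\frac{z\gamma}{2}\,m_n+o(n^{-3/2}). \tag{16}$$

*Proof.* Let $\chi$ be bounded on $[0,\infty)$ and $O(1+y^2)$ on $(-\infty,0)$. Put $\bar\chi(y)=E\chi(y-X_1)$. For $p>0$, telescoping gives
$$E'[N^{-p}\chi(Y_N)]=n^{-p}E'\chi(Y_n)+\sum_{k\ge n}E\big[(k+1)^{-p}\bar\chi(Y_k+\Delta_k)-k^{-p}\chi(Y_k);\,N>k\big]. \tag{17}$$
To justify the infinite sum, stop at $N\wedge j$ and let $j\to\infty$, using $E'R^2<\infty$.

First take $\chi=w_j$ and $p=\frac32$. By (L), the first term on the right is $O(n^{-2})$. The function of $Y_k$ in the $k$th summand has norm $o(k^{-3/2})$. So the sum is $o(n^{-3/2})$ by Lemma 1. This proves the first assertion.

Next we show that, whenever $\|v\|<\infty$,
$$\sum_{k\ge n}k^{-3/2}E[v(Y_k);N>k]=\Lambda(v)\,m_n+o(n^{-3/2}),\qquad \Lambda(v)=\frac1{EH}\int_0^\infty v(y)\check U(y)\,dy. \tag{18}$$
The sum and $\Lambda(v)m_n$ are both at most $Cn^{-3/2}\|v\|$ in modulus. So it suffices to treat continuous $v$ with compact support.

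For $y\ge0$, let $\Gamma(y)$ be the expected sum of $v(y-S_i)$ over all $i\ge0$ before the walk first exceeds $y$. For $y<0$, put $\Gamma(y)=0$. Then $\Gamma=v+\bar\Gamma$ on $[0,\infty)$. Splitting the path at its ladder epochs and using duality ([11], Section XII.2),
$$\Gamma(y)=\int_{[0,y]}U(dx)\int_{[0,\infty)}\check U(ds)\,v(y-x+s).$$
By (R), $\Gamma(y)=\Lambda(v)+O(e^{-2\eta y})$.

Apply (17) with $\chi=\Gamma-\Lambda(v)$ and $p=\frac32$. The left side is $-\Lambda(v)m_n$, and the first term on the right is $O(n^{-2})$. The function in the $k$th summand is $-k^{-3/2}v$, up to an error of norm $o(k^{-3/2})$. Lemma 1 now gives (18).

Finally, apply (17) with $\chi=w$ and $p=1$. By (L) and dominated convergence, $\sqrt n\,E'w(Y_n)\to\phi(z)\int_0^\infty w$. The function in the $k$th summand is $\frac z2k^{-3/2}w'$, up to an error of norm $o(k^{-3/2})$. Since $\Lambda(w')=\gamma$, equations (15) and (18) give (16). $\square$

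**Step 3: Expansion of $F$.** Put $t=k^{-1/2}$, $\omega=tu$ and $s=b_k+r$ with $r\ge0$. Let $x=r+a(z^2-1)$. The exponent in $F$ is $uz-u^2/2+\Xi$, where
$$\begin{aligned}
\Xi&=(\theta-\omega)z\sqrt k+\theta(b_k-z\sqrt k+r)\\
&=t(xu-azu^2)+t^2\big(Q(z)u-axu^2+czu^3\big)+O\big(t^3(1+r)(1+u^4)\big).
\end{aligned}$$
The first line shows that $|\Xi|\le Ct(1+r)(1+u^2)$. It also shows that $|\Xi|\le u^2/4+\eta r/2+C$, provided that $\omega_1$ is small and $k$ is large.

Define
$$P_1=xu-azu^2,\qquad P_2=\tfrac12P_1^2+Q(z)u-axu^2+czu^3 .$$
For a polynomial $p(u)$ and $i=0,1,2$, write
$$\langle p\rangle_i=G_i\int_-p(u)\phi(u-z)\,du-h_i\int_+p(u)\phi(u-z)\,du .$$
Now use $|e^\Xi-1-\Xi-\Xi^2/2|\le|\Xi|^3e^{|\Xi|}$, and extend the polynomial integrals to the whole half-lines. Uniformly in $r\ge0$, we obtain
$$\begin{aligned}
\phi(z)F(k,b_k+r)={}&t\langle1\rangle_0+t^2\big[\langle P_1\rangle_0+\langle u\rangle_1\big]\\
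&+t^3\big[\langle P_2\rangle_0+\langle uP_1\rangle_1+\langle u^2\rangle_2\big]+O(t^4e^{\eta r}).
\end{aligned} \tag{19}$$

**Step 4: Choice of $h$.** Integration by parts gives $\langle u^{j+1}\rangle_i=z\langle u^j\rangle_i+j\langle u^{j-1}\rangle_i$ for $j\ge1$. The $J_j$ satisfy the same recurrence. So, by induction from $j=0$,
$$J_{j+1}\langle u^j\rangle_i-J_j\langle u^{j+1}\rangle_i=(-1)^jj!\,\phi(z)G_i . \tag{20}$$
Choose $h_0,h_1,h_2$ so that
$$\langle1\rangle_0=0,\qquad \langle u\rangle_1=\bar\rho M_0,\qquad \langle u^2\rangle_2=M_2 .$$
Then (20) and the recurrence give
$$\big(\langle u^j\rangle_0\big)_{j=1}^4=-M_0\,(1,\ z,\ z^2+2,\ z^3+5z),$$
$$\langle u^2\rangle_1=M_1,\qquad \langle u^3\rangle_1=zM_1+2\bar\rho M_0,\qquad \langle u^3\rangle_2=\frac{J_3M_2-2\phi(z)G_2}{J_2}.$$

In (19), the coefficient of $t$ now vanishes, and the coefficient of $t^2$ is $-M_0(r-\rho)$. The coefficient of $t^3$ is quadratic in $r$. By Lemma 2, when we put $(k,r)=(N,R)$ and apply $E'$, we may replace $x$ in this coefficient by $\bar\rho+az^2$, and $x^2$ by $(\bar\rho+az^2)^2+\nu$. With these replacements,
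$$\langle P_2\rangle_0=-zM_0\Big[\frac{\bar\rho^2+\nu}{2}-3a\bar\rho+10a^2-5d\Big],\qquad \langle uP_1\rangle_1=\bar\rho M_1-2az\bar\rho M_0 .$$
By (7), the whole coefficient of $t^3$ then equals $zM_0\gamma/2$. This cancels the contribution of $m_n$ in (16). The remainder in (19) contributes $O(n^{-2})$, by Lemma 1. Therefore
$$E'F(N,S_N)=-\frac{M_0(\rho^2-\nu)}{2n^{3/2}}+o(n^{-3/2}). \tag{21}$$

**Step 5: The fixed-sample integrals.** Now put $t=n^{-1/2}$, $\omega=tu$ and $\theta=tv$. For $|u|\le\log n$, we work up to errors of order $t^3$ times a power of $\log n$.

By (E), $\beta_n=\bar\Phi(y)$, where $y$ is found by equating $b_n$ with the Cornish–Fisher quantile of $S_n$ under $P_\theta$. Expanding the cumulants about $0$, the equation for $y$ is
$$\begin{aligned}
z+ta(z^2-1)+t^2Q(z)={}&v+y+ta(3v^2+3vy+y^2-1)\\
&+t^2\big[4dv^3+(6d-\tfrac92a^2)v^2y+(4d-6a^2)v(y^2-1)+Q(y)\big].
\end{aligned}$$
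Its solution is
$$-y=v-z+tav(v+z)+t^2\Big[d\{v^3+zv^2+(z^2-1)v\}-\frac{a^2}{2}\{v^3+3zv^2+(4z^2-2)v\}\Big].$$
Substitute $v=u-atu^2+ct^2u^3$, and put $\kappa=d(z^2-1)-a^2(2z^2-1)$. This gives
$$-y=u-z+tazu+t^2(\kappa u-czu^2).$$
Hence
$$\beta_n=\Phi(u-z)+\phi(u-z)\big[t\,azu+t^2P_3(u)\big],\qquad P_3=\kappa u-czu^2-\tfrac12a^2z^2u^2(u-z). \tag{22}$$

The range $|u|>\log n$ is negligible. Indeed, $\beta_n$ for $u<0$ and $1-\beta_n$ for $u>0$ are both at most $e^{\theta b_n-n\psi(\theta)}\le e^{C|u|-u^2/2}$.

Insert (22) in the two integrals of (14), and integrate the $\Phi$ terms by parts. Their sum is
$$-t\langle u\rangle_0+t^2\Big[az\langle u\rangle_0-\frac{\langle u^2\rangle_1}{2}\Big]+t^3\Big[\langle P_3\rangle_0+az\langle u^2\rangle_1-\frac{\langle u^3\rangle_2}{3}\Big]+o(t^3).$$
The values found in Step 4 give
$$\langle P_3\rangle_0=-M_0\big[d(2z^2-1)-a^2(\tfrac{11}{2}z^2-1)\big].$$
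Substituting the remaining values and adding (21) yields (8). The expansion of $\delta_n^*$ follows from (4). $\square$

**Remark.** We derived (22) directly because the signs of the two odd Edgeworth terms in equation (49) of [7] need to be reversed. With that change, formulas (20) and (21) of [7] agree with our power expansion. The change affects only third order coefficients, and it does not affect the normal case.
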